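# Communication Complexity of the Distributed Dual Proximal Gradient Method: One Local Step Can Outperform Exact Local Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed dual proximal gradient (DDPG) algorithm of Wang and Hu replaces the local minimization of dual decomposition by a single proximal step. In this paper, we ask how many communication rounds this shortcut costs, and we find that it can save rounds. Let $\chi$ be the condition number of the graph, and let $\kappa$ be a condition number determined by the smooth costs and by the quadratic growth of the aggregate dual function. With suitable constant step sizes, the last iterate of DDPG reaches accuracy $\varepsilon$ in $\mathcal O((\kappa+\sqrt{\kappa\chi})\ln(1/\varepsilon))$ rounds, for arbitrary convex non-smooth costs and local constraints. No momentum, Chebyshev iteration or restart is used. We then give an electricity market on which the rate is sharp, and on which EXTRA, NIDS and gradient tracking with exact local solutions have time constant $\Omega(\chi)$ for all step sizes. For $N$ agents, this is $\Theta(N)$ with one local step against $\Omega(N^2)$ with exact solutions.

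## I. Introduction

### A. Background and Motivation

Networked agents that share a resource are commonly coordinated by prices. Each agent keeps a price estimate, computes its best response, and corrects the estimate after communicating with its neighbors. With non-smooth costs or capacity limits, a best response is itself an optimization problem. Wang and Hu [1] avoided this inner loop by giving each agent a second multiplier, updated by one proximal step per round. They proved that the resulting DDPG algorithm converges, with an ergodic $\mathcal O(1/T)$ rate for the dual value.

Their motivation was cheaper local computation. It is natural to ask what is paid for it in communication, since inaccurate responses might be expected to require more rounds.

We show that the opposite can happen, by a factor of order $\sqrt\chi$. Price disagreement travels through the network as a wave. An agent at its capacity limit has a constant best response, so it does not damp this wave. In DDPG, the second multiplier lags behind the price, and the tentative allocation of the same agent does react to price oscillations. A lag comparable to the period of the slowest wave damps all waves at once.

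### B. Literature Review

Inexact local solutions are usually treated as an error, to be kept small enough that the communication bound of the exact method survives [2], [3]. The closest observation to ours is due to Li and Su [4]. In experiments with dual gradient tracking, they found that inexact dual gradients can need fewer rounds than exact ones. We are not aware of a proof of such a gap, or of an earlier bound of the kind obtained here. The existing rates compare with ours as follows.

- For EXTRA [5] and NIDS, the bounds in [6], [7] have order $(\kappa+\chi)\ln(1/\varepsilon)$ and assume that every local function is strongly convex. The bounds for unaccelerated methods with coupling constraints, collected in [8, Table II], are also linear in $\chi$. We replace $\chi$ by $\sqrt{\kappa\chi}$ and allow the local dual functions to be flat.
- The order $\sqrt{\kappa\chi}$ is attained by Nesterov and Chebyshev acceleration, in [9] for consensus problems and in [10] and, up to logarithms, [8] for coupling constraints. For equality coupling, the linear rates in [8], [10] exclude local constraints and non-smooth costs. We allow both under a dual growth condition, and obtain this order from an unaccelerated single loop when $\chi\ge\kappa$.
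- Several ideas in the proofs have precedents. Auxiliary filter states are known to stabilize primal-dual flows [11], [12]. Cross terms like those in Appendix C are standard in hypocoercivity [13]. Comparing an iterate with an average of earlier iterates is a device from the analysis of subgradient methods [14]. Step sizes scaled by $\sqrt\chi$ appear in the ergodic bound of [6].

This work makes two contributions.

- We prove a last-iterate linear rate for DDPG with square-root dependence on $\chi$ (Theorem 2). A rank condition on the coupling matrices is removed by adding variables that are constrained to be zero (Corollary 1).
- We prove that the rate is sharp throughout our step-size range, and that a standard class of exact-response methods cannot attain it (Theorem 3).

Sections II and III give the preliminaries and the problem. Section IV describes the algorithms, and Section V states the upper bounds. Section VI presents the market and the lower bounds, and Section VII concludes. The longer proofs are in the Appendix.

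## II. Preliminaries

### A. Notations

We use Euclidean vector norms and spectral matrix norms, and write $\|u\|_X^2=u^\top Xu$. The symbols $\otimes$, $X^+$ and $\mathbf 1$ denote the Kronecker product, the pseudoinverse and the all-ones vector. The indicator function of a set $X$ is $\mathbb I_X$. A variable without an agent index is the stack of the local variables.

### B. Graph Theory

Consider a connected undirected graph on $N\ge2$ vertices, with incidence matrix $Q$. Its Laplacian $W=QQ^\top$ has eigenvalues $0=\tau_1<\tau_2\le\dots\le\tau_N$, and its condition number is $\chi=\tau_N/\tau_2$.

Let $D=Q^\top\otimes I_B$. The orthogonal projector $\Pi$ onto the range of $D^\top$ subtracts the network average from each block. Positive edge weights may be absorbed into the columns of $Q$ without any change in Section V.

### C. Proximal Mapping and Fenchel Conjugate

For a proper closed convex function $\varphi$, put
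$$\mathrm{prox}^c_\varphi[v]=\arg\min_u\Big\{\varphi(u)+\frac{\|u-v\|^2}{2c}\Big\},\qquad \varphi^\diamond(v)=\sup_u\{v^\top u-\varphi(u)\}.$$

**Lemma 1** ([15, Ch. 5]). *Let $\varphi$ be $\sigma$-strongly convex with $L$-Lipschitz gradient. Then $\nabla\varphi^\diamond=(\nabla\varphi)^{-1}$ is $\sigma^{-1}$-Lipschitz, and $\Delta=\varphi^\diamond(u')-\varphi^\diamond(u)-\langle\nabla\varphi^\diamond(u),u'-u\rangle$ satisfies*
$$\max\Big\{\frac{\|u'-u\|^2}{2L},\ \frac\sigma2\|\nabla\varphi^\diamond(u')-\nabla\varphi^\diamond(u)\|^2\Big\}\le\Delta\le\frac{\|u'-u\|^2}{2\sigma}.$$

## III. Problem Formulation

The agents solve
$$\text{(P1)}\qquad\min_x\ \sum_{i=1}^N\big(f_i(x_i)+g_i(x_i)\big)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b,$$
where $x_i\in\mathbb R^M$ and $A_i\in\mathbb R^{B\times M}$. A local constraint $x_i\in X_i$ is included in $g_i$ through $\mathbb I_{X_i}$. We scale the coupling constraint so that $\|A_i\|\le1$ for all $i$. Agent $i$ knows a share $b_i$, with $\sum_ib_i=b$. Write $f(x)=\sum_if_i(x_i)$, $g(x)=\sum_ig_i(x_i)$, $\tilde A=\mathrm{diag}(A_1,\dots,A_N)$ and $\tilde b=(b_1,\dots,b_N)$.

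**Assumption 1.** The agents communicate over a connected undirected graph.

**Assumption 2.** Each $f_i:\mathbb R^M\to\mathbb R$ is $\sigma$-strongly convex with $L$-Lipschitz gradient. Each $g_i$ is proper, closed and convex.

**Assumption 3.** There are a feasible $x^*$ and a multiplier $\eta^*$ such that $-A_i^\top\eta^*\in\nabla f_i(x_i^*)+\partial g_i(x_i^*)$ for all $i$.

**Assumption 4.** There is $a\in(0,1]$ such that $A_iA_i^\top\succeq a^2I_B$ for all $i$.

The point $x^*$ is the unique solution of (P1). The Lipschitz condition on $\nabla f_i$ is not imposed in [1], but it holds for the quadratic costs emphasized there. Assumption 4 holds with $a=1$ for supply-demand balance constraints, and it is removed in Corollary 1.

## IV. Distributed Optimization Algorithms

### A. Dual Problem

The dual of (P1) is the minimization of
$$\Psi(\eta)=b^\top\eta+\sum_{i=1}^N(f_i+g_i)^\diamond(-A_i^\top\eta).\tag{1}$$
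By Assumption 3, its minimum is $\Psi^*=-f(x^*)-g(x^*)$, and its solution set $H^*$ is the set of all multipliers. For the linear rate we will require that, for some $\rho>0$ and $R\in(0,\infty]$,
$$\Psi(\eta)-\Psi^*\ge\frac{N\rho}{2}\,\mathrm{dist}^2(\eta,H^*)\quad\text{whenever }\mathrm{dist}(\eta,H^*)\le R.\tag{2}$$
The condition number is then
$$\kappa=\max\Big\{\frac L\sigma,\ \frac1{\sigma\rho}\Big\}.\tag{3}$$

**Remark 1.** Condition (2) concerns only the sum in (1), and it allows non-unique multipliers. It holds in the following cases.

1. All $g_i$ vanish. By Lemma 1, one can take $R=\infty$ and $\rho=1/(L\kappa_A)$, where $1/\kappa_A$ is the smallest positive eigenvalue of $N^{-1}\sum_iA_iA_i^\top$.
2. The $f_i$ are quadratic and the $g_i$ are polyhedral, for example boxes and $\ell_1$ penalties. Then $\Psi$ is convex piecewise quadratic, and (2) follows from the error bound $\mathrm{dist}(\eta,H^*)\le C(\Psi(\eta)-\Psi^*+\sqrt{\Psi(\eta)-\Psi^*})$ for such functions [16].
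3. There is one commodity, $A_i=\pm1$, the $g_i$ are indicators of intervals, and $m\ge1$ agents are strictly inside their limits at $x^*$. Then one can take $\rho=m/(NL)$ for some $R>0$.

### B. DDPG Algorithm

Agent $i$ keeps a price estimate $\theta_i\in\mathbb R^B$ and a private multiplier $\mu_i\in\mathbb R^M$. The edges carry multipliers $\xi$. Written by blocks, the algorithm of [1] is
$$x^t=\nabla f^\diamond(-\tilde A^\top\theta^t-\mu^t),\tag{4a}$$
$$\mu^{t+1}=\mathrm{prox}^c_{g^\diamond}[\mu^t+cx^t],\tag{4b}$$
$$\theta^{t+1}=\theta^t+c(\tilde Ax^t-\tilde b-D^\top\xi^t-\gamma D^\top D\theta^t),\tag{4c}$$
$$\xi^{t+1}=\xi^t+\gamma D\theta^{t+1}.\tag{4d}$$
If both ends of an edge store its multiplier, an iteration needs one exchange of prices between neighbors. We use positive step sizes with
$$c\le\frac\sigma4,\qquad c\gamma\tau_N\le\frac12,\qquad\text{and we put}\qquad\beta=\frac c\sigma,\quad\omega=\sqrt{c\gamma\tau_2}.\tag{5}$$
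These step sizes satisfy the condition of [1, Theorem 1]. Informally, $1/\beta$ is the lag of $\mu$, and $\omega$ is the frequency of the slowest price wave.

### C. Exact-Response Methods

Repeating (4a) and (4b) to convergence with $\theta^t$ frozen gives the best responses. Denote their contributions to the constraint by
$$s_i^t=A_i\arg\min_{x_i}\{f_i(x_i)+g_i(x_i)+\langle\theta_i^t,A_ix_i\rangle\}.$$
For $B=1$, an *exact-response method of degree $d\ge1$* is a recursion
$$\theta^{t+2}=p_1(W)\theta^{t+1}-p_2(W)\theta^t+p_3(W)(s^{t+1}-s^t),\tag{6}$$
where the $p_j$ are real polynomials of degree at most $d$, with $p_1(0)=2$ and $p_2(0)=1$. The quantity $\mathbf 1^\top(\theta^{t+1}-\theta^t)-p_3(0)(\mathbf 1^\top s^t-b)$ is conserved. An initial pair $(\theta^0,\theta^1)$ is *admissible* if this quantity is zero.

Replacing $\tilde Ax^t$ by $s^t$ in (4c) and eliminating $\xi$ gives (6) with $p_2(\tau)=1-c\gamma\tau$, $p_1=2p_2$ and $p_3=c$. Thus DDPG with an exact inner loop is EXTRA applied to (1). With mixing matrices affine in $W$, NIDS [7] also has degree one, and gradient tracking [17] has degree two.

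## V. Main Result

### A. Convergence Analysis

Write $\lambda=(\theta,\mu)$, $u(\lambda)=-\tilde A^\top\theta-\mu$, $u^t=u(\lambda^t)$ and $u^*=\nabla f(x^*)$. Let $\Lambda^*$ be the closed set of all $\lambda$ such that $u(\lambda)=u^*$ and $\theta=\mathbf 1\otimes\eta$ for some $\eta\in H^*$. Define
$$\mathcal F(u)=f^\diamond(u)+f(x^*)-\langle u,x^*\rangle,\qquad\mathcal G(\mu)=g^\diamond(\mu)+g(x^*)-\langle\mu,x^*\rangle,$$
and $\Gamma(\lambda)=\mathcal F(u(\lambda))+\mathcal G(\mu)$. These functions are convex and non-negative, and $\Gamma$ vanishes on $\Lambda^*$.

Since $x^*$ is feasible, there is a unique $\xi^*\in\xi^0+\mathrm{range}\,D$ with $D^\top\xi^*=\tilde Ax^*-\tilde b$. Put
$$K=\sqrt{c\gamma}\,D,\qquad S=K^\top K,\qquad y^t=\sqrt{c/\gamma}\,(\xi^t-\xi^*),\qquad e^t=x^t-x^*.$$
Then $\omega^2\Pi\preceq S\preceq\frac12\Pi$, $y^t\in\mathrm{range}\,K$ and $e^t=\nabla\mathcal F(u^t)$. The iteration (4) becomes
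$$(I-S)(\theta^{t+1}-\theta^t)=c\tilde Ae^t-K^\top y^{t+1},\tag{7a}$$
$$y^{t+1}=y^t+K\theta^{t+1},\tag{7b}$$
$$e^t-c^{-1}(\mu^{t+1}-\mu^t)\in\partial\mathcal G(\mu^{t+1}).\tag{7c}$$
With $P=\mathrm{diag}(I-S,I)$, which satisfies $\frac12I\preceq P\preceq I$, we measure the error by
$$U^t(\lambda)=\|\lambda^t-\lambda\|_P^2+\|y^t\|^2,\qquad\mathcal E^t=\min_{\lambda\in\Lambda^*}U^t(\lambda).$$

The first lemma is the basic inequality in the proof of [1, Theorem 1], with an additional dissipation term.

**Lemma 2.** *Under Assumptions 1–3 and (5), every $\lambda=(\theta,\mu)$ with $\Gamma(\lambda)<\infty$ satisfies*
$$\begin{aligned}U^{t+1}(\lambda)\le{}&U^t(\lambda)+2c\big(\Gamma(\lambda)-\Gamma(\lambda^{t+1})\big)+2\langle y^{t+1},K\theta\rangle\\&-c\sigma\|x^t-\nabla f^\diamond(u(\lambda))\|^2-\|K\theta^{t+1}\|^2.\end{aligned}\tag{8}$$
*In particular, $\mathcal E^t$ and $U^t(\lambda)$ for $\lambda\in\Lambda^*$ are non-increasing, and*
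$$\sum_{t\ge0}\big(2c\Gamma(\lambda^{t+1})+c\sigma\|e^t\|^2+\|K\theta^{t+1}\|^2\big)\le\mathcal E^0.\tag{9}$$

The proof is in Appendix A. The next lemma says that the private multipliers move slowly, however irregular the functions $g_i$ are.

**Lemma 3.** *Under Assumptions 1–3 and (5), there is an integer $1\le t_1\le\lceil1/\beta\rceil$ such that*
$$\sum_{t\ge t_1}\|\mu^{t+1}-\mu^t\|^2\le\beta\mathcal E^0.$$

The proof is in Appendix B.

**Theorem 1.** *Under Assumptions 1–4 and (5),*
$$\max\Big\{\sum_{t\ge0}\|\Pi\theta^t\|^2,\ \sum_{t\ge0}\|y^t\|^2\Big\}\le\frac{10}{a^2}\Big(\frac{L}{\sigma\beta}+\frac\beta{\omega^2}\Big)\mathcal E^0.\tag{10}$$

The proof is in Appendix C. No growth condition is needed here. The Laplacian term in (9) bounds the accumulated disagreement only by $\mathcal O(\omega^{-2})\mathcal E^0$. For $\beta$ of order $\omega$, (10) improves this to $\mathcal O(\omega^{-1})\mathcal E^0$.

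**Theorem 2.** *Let Assumptions 1–4, (2) and (5) hold, and let $\mathcal E^0\le NR^2$. Then, for all $t\ge0$,*
$$\frac{\sigma^2}3\|x^t-x^*\|^2\le\mathcal E^t\le\exp\Big(1-\frac t{T_*}\Big)\mathcal E^0,\qquad T_*=\frac{200}{a^2}\Big(\frac\kappa\beta+\frac\beta{\omega^2}\Big).\tag{11}$$

The proof is in Appendix D.

**Remark 2.** By convexity, (2) for $(\rho,R)$ implies (2) for $(\rho R/R',R')$ whenever $R<R'<\infty$. Theorem 2 therefore applies from every initial point, with a correspondingly larger $\kappa$ until $\mathcal E^t\le NR^2$.

### B. Communication Complexity Analysis

Balancing the two terms of $T_*$ leads to the step sizes
$$c=\sigma\min\Big\{\frac14,\sqrt{\frac{\kappa}{2\chi}}\Big\},\qquad\gamma=\frac1{2c\tau_N}.\tag{12}$$
For general coupling matrices, we give each agent an extra variable $w_i\in\mathbb R^B$ that is constrained to be zero. The resulting problem (P2) has the data
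$$f_i(x_i)+\frac\sigma2\|w_i\|^2,\qquad g_i(x_i)+\mathbb I_{\{0\}}(w_i),\qquad\frac1{\sqrt2}[A_i,\ I_B],\qquad\frac b{\sqrt2}.$$
Its solution is $(x^*,0)$, and its messages have the same size as those for (P1).

**Corollary 1.** *Let Assumptions 1–3 and (2) hold.*

*(a) Under Assumption 4, with step sizes (12) and $\mathcal E^0\le NR^2$, we have $\|x^t-x^*\|^2\le\varepsilon$ for all*
$$t\ge\frac{800}{a^2}\big(\kappa+\sqrt{\kappa\chi}\big)\ln\frac{9\mathcal E^0}{\sigma^2\varepsilon}.$$

*(b) Without Assumption 4, apply DDPG to (P2), computing the step sizes (12) and $\mathcal E^0$ for (P2). If $\mathcal E^0\le2NR^2$, the same bound holds with $3200$ in place of $800/a^2$.*

*Proof.* Under (12), $\omega^{-2}=2\chi$ and $\kappa/\beta+2\beta\chi\le4\kappa+2\sqrt{2\kappa\chi}$, so (a) follows from (11). Problem (P2) satisfies Assumptions 1–4 with $a^2=1/2$. Its dual function is $\Psi(\eta/\sqrt2)$, which satisfies (2) with $(\rho/2,\sqrt2R)$. Its condition number is therefore at most $2\kappa$, and (b) follows from (a). ∎

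**Remark 3.** The initial error hides no dependence on the graph. For $\xi^0=0$ we have $\|\xi^*\|^2\le\|\tilde Ax^*-\tilde b\|^2/\tau_2$, so (12) gives
$$\mathcal E^0\le\mathrm{dist}^2(\lambda^0,\Lambda^*)+\kappa\sigma^2\|\tilde Ax^*-\tilde b\|^2.$$
If $\kappa$ is unknown, the choice $c=\sigma/(4\sqrt\chi)$, $\gamma=1/(2c\tau_N)$ still gives $T_*\le900\,\kappa\sqrt\chi/a^2$.

**Remark 4.** For $g_i=0$, Yarmoshik et al. [10, Theorem 2] show that $\Omega(\sqrt{(L/\sigma)\kappa_A\chi}\,\ln(1/\varepsilon))$ rounds are necessary in the worst case. Their bound covers linear-span methods that use $\nabla f_i$, $\nabla f_i^\diamond$, $A_i$ and $A_i^\top$. By Remark 1, we can take $\kappa=(L/\sigma)\kappa_A$ in that setting. Corollary 1 thus has the order of this lower bound whenever $\chi\ge\kappa$. We do not claim optimality when $\kappa$ is much larger than $\chi$.

## VI. Result for an Electricity Market

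In this section, we compare the algorithms analytically on a dispatch problem with quadratic costs and capacity limits.

### A. Market Setup

The graph consists of a center and three paths of $n$ vertices attached to it, so $N=3n+1$. Appendix E shows that $\chi=\Theta(N^2)$. Choose $m$ vertices of the third path, where $1\le m\le n$, and call them *marginal*. Consider
$$\text{(P3)}\qquad\min_x\ \sum_{i=1}^N\frac{x_i^2}2\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=N+m,\quad x_i\in X_i,$$
with $X_i=[0,4]$ for marginal generators and $X_i=[0,1]$ for the others. We take $f_i=x_i^2/2$ and $g_i=\mathbb I_{X_i}$.

For $|\eta+2|\le1$, a marginal generator responds with $-\eta$ and every other generator responds with $1$. Hence $\Psi'(\eta)=m(\eta+2)$ on this interval. It follows that $\eta^*=-2$, $\sigma=L=a=R=1$ and $\kappa=N/m$.

We say that an algorithm *has time constant* $T>0$ if there is $C$ such that, from every admissible initial state close enough to the optimal equilibrium, the squared distance to that equilibrium at time $t$ is at most $C\exp(-t/T)$ times its initial value. The state is $(\theta^t,\theta^{t+1})$ for (6). For DDPG it is $(\lambda^t,\xi^t)$, and all states are admissible. By Theorem 2, DDPG has time constant $T_*$ on (P3).

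### B. Comparison Result

**Theorem 3.** *The following bounds hold on Problem (P3).*

*(a) If $n\ge7d$, every time constant of every exact-response method of degree $d$ satisfies*
$$T\ge\frac{\chi}{14d^2}.$$

*(b) For all step sizes satisfying (5), every time constant of DDPG satisfies*
$$T\ge\frac1{18}\Big(\frac\kappa\beta+\frac\beta{\omega^2}\Big).$$

*(c) Let (5) hold. Suppose that (4a) and (4b) are executed $k$ times per round with $\theta^t$ frozen, and that the last $x$ is used in (4c). Put $\beta_k=1-(1-c)^k$. If $\beta_k\chi\ge3$, every time constant satisfies $T\ge\beta_k\chi/6$.*

The proof is in Appendix E. Part (b) shows that Theorem 2 is sharp on (P3) up to an absolute constant. Part (c) describes how the advantage is lost as inner steps are added. Optimizing over the step sizes, within (5) for DDPG, gives the following time constants for fixed $d$.

| Marginal generators | DDPG | Any exact-response method |
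|---|---|---|
| $m=n$ | $\Theta(N)$ | $\Omega(N^2)$ |
| $1\le m\le n$ | $\Theta(N^{3/2}/\sqrt m)$ | $\Omega(N^2)$ |

**Remark 5.** On (P3), the slow mode in part (a) affects only the prices. It reaches the allocations when the limits are softened. On the first two paths, take $g_i(x)=x+\frac{1-\nu}{2\nu}(x-1)^2$ with $0<\nu<1$. The response becomes $1-\nu(\theta_i+2)$, while the equilibrium and the constants in Theorem 2 remain valid.

Along the slow mode, the allocation error is now $-\nu$ times the price error, and the product of the characteristic roots is $p_2(\tau_2)-\nu p_3(\tau_2)$. Fix a method as in (a) that has a time constant on (P3). By (21), this product exceeds $\exp(-15d^2/\chi)$ for small $\nu$. The allocations then also decay on a time scale of at least $\chi/(15d^2)$.

**Remark 6.** Part (a) concerns the class (6) with bounded degree. It does not exclude accelerating exact responses by restarts, long Chebyshev iterations or additional memory. In DDPG, the multipliers $\mu_i$ already provide such memory.

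## VII. Conclusion

We studied the communication cost of omitting the inner loop in DDPG. With suitable step sizes, the lag of the private multipliers damps price disagreement, and the time constant is $\mathcal O(\kappa+\sqrt{\kappa\chi})$ under quadratic growth of the aggregate dual function. On a market with generators at capacity, this rate is sharp, while the standard exact-response methods have time constant $\Omega(\chi)$.

## Appendix

In Appendices C and D, $\lambda^*=(\theta^*,\mu^*)\in\Lambda^*$ is a point with $U^0(\lambda^*)=\mathcal E^0$, and $\theta^*=\mathbf 1\otimes\eta^*$. By Lemma 2, $U^t(\lambda^*)\le\mathcal E^0$ for all $t$.

### A. Proof of Lemma 2

Expanding squares and using (7a), (7b) and (7c), respectively, gives
$$\begin{aligned}\|\theta^{t+1}-\theta\|_{I-S}^2-\|\theta^t-\theta\|_{I-S}^2&=2\langle\theta^{t+1}-\theta,\,c\tilde Ae^t-K^\top y^{t+1}\rangle-\|\theta^{t+1}-\theta^t\|_{I-S}^2,\\
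\|y^{t+1}\|^2-\|y^t\|^2&=2\langle y^{t+1},K\theta^{t+1}\rangle-\|K\theta^{t+1}\|^2,\\
\|\mu^{t+1}-\mu\|^2-\|\mu^t-\mu\|^2&\le2c\langle\mu^{t+1}-\mu,e^t\rangle+2c\big(\mathcal G(\mu)-\mathcal G(\mu^{t+1})\big)-\|\mu^{t+1}-\mu^t\|^2.\end{aligned}$$
With $u=u(\lambda)$, their sum is
$$\begin{aligned}U^{t+1}(\lambda)-U^t(\lambda)\le{}&2c\langle u-u^{t+1},e^t\rangle+2c\big(\mathcal G(\mu)-\mathcal G(\mu^{t+1})\big)\\&+2\langle y^{t+1},K\theta\rangle-\|\lambda^{t+1}-\lambda^t\|_P^2-\|K\theta^{t+1}\|^2.\end{aligned}$$
Lemma 1, applied to the pairs $(u^t,u)$ and $(u^t,u^{t+1})$, yields
$$\langle u-u^{t+1},e^t\rangle\le\mathcal F(u)-\mathcal F(u^{t+1})-\frac\sigma2\|x^t-\nabla f^\diamond(u)\|^2+\frac{\|u^{t+1}-u^t\|^2}{2\sigma}.$$
Since $\|\tilde A\|\le1$ and $\beta\le1/4$,
$$\beta\|u^{t+1}-u^t\|^2\le\tfrac12\|\lambda^{t+1}-\lambda^t\|^2\le\|\lambda^{t+1}-\lambda^t\|_P^2.$$
This proves (8). For $\lambda\in\Lambda^*$ we have $\Gamma(\lambda)=0$, $K\theta=0$ and $\nabla f^\diamond(u(\lambda))=x^*$. Monotonicity follows, and summation gives (9). ∎

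### B. Proof of Lemma 3

For $t\ge1$, (7c) and Young's inequality give
$$\mathcal G(\mu^{t+1})-\mathcal G(\mu^t)\le\langle e^t,\mu^{t+1}-\mu^t\rangle-\frac{\|\mu^{t+1}-\mu^t\|^2}c\le\frac c2\|e^t\|^2-\frac{\|\mu^{t+1}-\mu^t\|^2}{2c}.$$
Let $t_1$ minimize $\mathcal G(\mu^t)$ over $1\le t\le\lceil1/\beta\rceil$. Then $\mathcal G(\mu^{t_1})\le\beta\sum_{t\ge1}\Gamma(\lambda^t)$. Using $\mathcal G\ge0$, $c^2=\beta c\sigma$ and (9), we obtain
$$\sum_{t\ge t_1}\|\mu^{t+1}-\mu^t\|^2\le2c\,\mathcal G(\mu^{t_1})+c^2\sum_{t\ge0}\|e^t\|^2\le\beta\mathcal E^0.\qquad∎$$

### C. Proof of Theorem 1

Put $v^t=\Pi\theta^t$ and $\psi^t=K^+y^t$. Since $K^+K=\Pi$ and $y^t\in\mathrm{range}\,K$,
$$\psi^{t+1}-\psi^t=v^{t+1},\qquad K\psi^t=y^t,\qquad\|\psi^t\|\le\|y^t\|/\omega.\tag{13}$$
By (9), the sequences $v^t$ and $e^t$ are square summable. Applying $\Pi$ to (7a) shows that $K^\top y^t$, and hence $y^t$, is square summable. Thus
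$$\mathsf v^2=\sum_{t>t_1}\|v^t\|^2\qquad\text{and}\qquad\mathsf y^2=\sum_{t\ge t_1}\|y^t\|^2$$
are finite, and $\psi^t\to0$.

*1) A bound for $\mathsf v$.* The matrix $Y=(\tilde A\tilde A^\top)^{-1}\tilde A$ satisfies $Y\tilde A^\top=I$ and $\|Y\|\le1/a$. By the definition of $u^t$,
$$v^t=r^t+q^t,\qquad r^t=-\Pi Y(u^t-u^*),\qquad q^t=-\Pi Y(\mu^t-\mu^*).$$
Expanding $\|r^t\|^2=\|v^t-q^t\|^2$ gives $\|v^t\|^2\le\|r^t\|^2+2\langle q^t,v^t\rangle$. Lemma 1 and (9) imply
$$\sum_{t\ge1}\|r^t\|^2\le\frac{2L}{a^2}\sum_{t\ge1}\mathcal F(u^t)\le\frac{L\,\mathcal E^0}{a^2\sigma\beta}.$$
The sequence $q^t$ is bounded, so summation by parts with (13) gives
$$\sum_{t>t_1}\langle q^t,v^t\rangle=-\langle q^{t_1},\psi^{t_1}\rangle-\sum_{t\ge t_1}\langle q^{t+1}-q^t,\psi^t\rangle\le\frac{\mathcal E^0}{2a\omega}+\frac{\sqrt{\beta\mathcal E^0}}{a\omega}\,\mathsf y.$$
Here we used $\|\mu^{t_1}-\mu^*\|^2+\|y^{t_1}\|^2\le\mathcal E^0$ for the first term and Lemma 3 for the second. Therefore
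$$\mathsf v^2\le\Big(\frac L{a^2\sigma\beta}+\frac1{a\omega}\Big)\mathcal E^0+\frac{2\sqrt{\beta\mathcal E^0}}{a\omega}\,\mathsf y.\tag{14}$$

*2) A bound for $\mathsf y$.* Let $J^t=\langle(I-S)v^t,\psi^t\rangle$. Then $J^t\to0$ and $|J^t|\le\|v^t\|_{I-S}\|y^t\|/\omega\le\mathcal E^0/(2\omega)$. By (7a) and (13),
$$J^{t+1}-J^t=\|v^{t+1}\|_{I-S}^2-\langle y^{t+1},y^t\rangle+c\langle\tilde Ae^t,\psi^t\rangle.$$
By (7b), $2\langle y^{t+1},y^t\rangle=\|y^{t+1}\|^2+\|y^t\|^2-\|v^{t+1}\|_S^2$. Hence
$$\tfrac12\big(\|y^{t+1}\|^2+\|y^t\|^2\big)\le\|v^{t+1}\|^2+J^t-J^{t+1}+c\langle\tilde Ae^t,\psi^t\rangle.$$
Sum over $t\ge t_1$. Since $\|y^{t_1}\|^2\le\mathcal E^0$, $\omega\le1$ and $c^2\sum_t\|e^t\|^2\le\beta\mathcal E^0$,
$$\mathsf y^2\le\mathsf v^2+\frac{\mathcal E^0}\omega+\frac{\sqrt{\beta\mathcal E^0}}\omega\,\mathsf y.\tag{15}$$

*3) Combination.* Let $Z=\max\{\mathsf v^2,\mathsf y^2\}$. From (14), (15) and $a\le1$,
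$$Z\le\Big(\frac L{a^2\sigma\beta}+\frac2{a\omega}\Big)\mathcal E^0+\frac{3\sqrt{\beta\mathcal E^0Z}}{a\omega}.$$
The last term is at most $Z/2+9\beta\mathcal E^0/(2a^2\omega^2)$. Also, $4/(a\omega)\le4/\beta+\beta/(a^2\omega^2)$. It follows that
$$Z\le\frac1{a^2}\Big(\frac{6L}{\sigma\beta}+\frac{10\beta}{\omega^2}\Big)\mathcal E^0.$$
The initial terms omitted from either sum contribute at most $2(t_1+1)\mathcal E^0\le3\mathcal E^0/\beta$. This proves (10). ∎

### D. Proof of Theorem 2

Applying (2) directly at $\lambda^t$ would multiply the bound (10) by $\kappa$. We avoid this loss by applying (2) at a moving average, whose disagreement is much smaller. The average is used only in the proof.

Let $T_0=T_*/20$ and $\delta=1/T_0$. By Theorem 1, (5) and the arithmetic-geometric mean inequality,
$$\sum_{t\ge0}\|y^t\|^2\le T_0\mathcal E^0,\qquad T_0\ge\frac{10\kappa}\beta\ge40,\qquad T_0^2\ge\frac{400\kappa}{\omega^2}.\tag{16}$$
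Define $\hat\lambda^t=(\hat\theta^t,\hat\mu^t)$ by $\hat\lambda^0=\lambda^*$ and $\hat\lambda^{t+1}=(1-\delta)\hat\lambda^t+\delta\lambda^{t+1}$.

*1) The average has a small gap and a small disagreement.* By convexity,
$$\delta\big(\Gamma(\hat\lambda^t)-\Gamma(\lambda^{t+1})\big)\le\Gamma(\hat\lambda^t)-\Gamma(\hat\lambda^{t+1}).$$
Since $\Gamma(\hat\lambda^0)=0$ and $\Gamma\ge0$, summation and (9) give
$$\sum_{t\ge0}\Gamma(\hat\lambda^t)\le\sum_{t\ge0}\Gamma(\lambda^{t+1})\le\frac{\mathcal E^0}{2c}.\tag{17}$$
Let $\hat y^0=y^0$ and $\hat y^{t+1}=(1-\delta)\hat y^t+\delta y^t$. Induction with (7b) shows that $K\hat\theta^t=\delta(y^t-\hat y^t)$. Moreover,
$$\|\hat y^{t+1}\|^2=(1-\delta)\|\hat y^t\|^2+\delta\|y^t\|^2-\delta(1-\delta)\|y^t-\hat y^t\|^2.$$
Summing and using (16), we obtain $\delta(1-\delta)\sum_t\|y^t-\hat y^t\|^2\le2\mathcal E^0$. Thus
$$\sum_{t\ge0}\|K\hat\theta^t\|^2\le\frac{2\delta\,\mathcal E^0}{1-\delta}\le\frac{9\mathcal E^0}{4T_0}.\tag{18}$$

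*2) The iterate stays near the average.* Put $\zeta^t=\|\lambda^t-\hat\lambda^t\|_P^2$. Then
$$\|\lambda^{t+1}-\hat\lambda^t\|_P^2=(1-\delta)^{-2}\zeta^{t+1}\ge(1+2\delta)\zeta^{t+1}.$$
Inequality (8) with $\lambda=\hat\lambda^t$ gives
$$(1+2\delta)\zeta^{t+1}+\|y^{t+1}\|^2\le\zeta^t+\|y^t\|^2+2c\big(\Gamma(\hat\lambda^t)-\Gamma(\lambda^{t+1})\big)+2\langle y^{t+1},K\hat\theta^t\rangle.$$
Sum over $t\ge0$. The terms involving $\Gamma$ have a non-positive sum by (17). The last terms sum to at most $3\mathcal E^0$, by (16), (18) and the Cauchy–Schwarz inequality. Since $\zeta^0+\|y^0\|^2=\mathcal E^0$,
$$\sum_{t\ge1}\zeta^t\le2T_0\mathcal E^0.\tag{19}$$

*3) The average is near the solution set.* Write $\hat\theta^t=\mathbf 1\otimes\hat\eta^t+\hat v^t$ with $\hat v^t=\Pi\hat\theta^t$. The point $\hat\lambda^t$ is a convex combination of $\lambda^*,\lambda^1,\dots,\lambda^t$, so
$$N\|\hat\eta^t-\eta^*\|^2\le\|\hat\lambda^t-\lambda^*\|_P^2\le\mathcal E^0\le NR^2.$$
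Hence (2) applies at $\hat\eta^t$.

The inequality $(f+g)^\diamond(u+\mu)\le f^\diamond(u)+g^\diamond(\mu)$ and the feasibility of $x^*$ imply $\Psi(\eta)-\Psi^*\le\Gamma(\mathbf 1\otimes\eta,\mu)$ for all $\eta$ and $\mu$. Lemma 1 gives $\frac\sigma2\|\nabla\mathcal F(u)\|^2\le\mathcal F(u)$, and therefore $\mathcal F(u+u')\le2\mathcal F(u)+\|u'\|^2/\sigma$. Taking $u=u(\hat\lambda^t)$ and $u'=\tilde A^\top\hat v^t$, we get
$$\frac{N\rho}2\,\mathrm{dist}^2(\hat\eta^t,H^*)\le\Gamma(\mathbf 1\otimes\hat\eta^t,\hat\mu^t)\le2\Gamma(\hat\lambda^t)+\frac{\|\hat v^t\|^2}\sigma.$$
Let $\check\lambda^t=(\check\theta^t,\check\mu^t)\in\Lambda^*$ correspond to the projection of $\hat\eta^t$ onto $H^*$. By (3) and Lemma 1,
$$\begin{aligned}\|\hat\theta^t-\check\theta^t\|^2&\le4\kappa\sigma\,\Gamma(\hat\lambda^t)+3\kappa\|\hat v^t\|^2,\\\|\hat\mu^t-\check\mu^t\|^2&\le2\|u(\hat\lambda^t)-u^*\|^2+2\|\hat\theta^t-\check\theta^t\|^2\le4\kappa\sigma\,\Gamma(\hat\lambda^t)+2\|\hat\theta^t-\check\theta^t\|^2.\end{aligned}$$
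Thus $\|\hat\lambda^t-\check\lambda^t\|^2\le16\kappa\sigma\,\Gamma(\hat\lambda^t)+9\kappa\|\hat v^t\|^2$. Using $\|\hat v^t\|\le\|K\hat\theta^t\|/\omega$ and (16)–(18),
$$\sum_{t\ge0}\|\hat\lambda^t-\check\lambda^t\|^2\le\Big(\frac{8\kappa}\beta+\frac{81\kappa}{4\omega^2T_0}\Big)\mathcal E^0\le T_0\mathcal E^0.\tag{20}$$

*4) Linear convergence.* We have $\mathcal E^t\le2\zeta^t+2\|\hat\lambda^t-\check\lambda^t\|^2+\|y^t\|^2$. By (16), (19) and (20), $\sum_{t\ge1}\mathcal E^t\le7T_0\mathcal E^0$. Monotonicity then gives $\mathcal E^t\le7T_0\mathcal E^0/t$.

The error therefore decreases by a factor $\exp(1)$ within $\lceil7\exp(1)T_0\rceil\le20T_0=T_*$ iterations. The argument can be repeated from any later state, because $\xi^*$ is unchanged and $\mathcal E^t\le NR^2$. This proves the second inequality in (11).

Finally, for every $(\theta,\mu)\in\Lambda^*$,
$$\sigma\|e^t\|\le\|u^t-u^*\|\le\sqrt2\,\|\theta^t-\theta\|_{I-S}+\|\mu^t-\mu\|.$$
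The first inequality in (11) follows by the Cauchy–Schwarz inequality. ∎

### E. Proof of Theorem 3

*1) The graph.* Let $\phi_l=(2l-1)\pi/(2n+1)$ for $1\le l\le n$. Define $h_l$ to be $\sin(j\phi_l)$ at distance $j$ from the center on the first path, $-\sin(j\phi_l)$ at distance $j$ on the second path, and zero elsewhere. Since $\sin((n+1)\phi_l)=\sin(n\phi_l)$,
$$Wh_l=(2-2\cos\phi_l)h_l.$$
These eigenvectors vanish at all marginal generators.

Deleting the row and column of the center from $W$ leaves three equal blocks with eigenvalues $2-2\cos\phi_l$. By interlacing, $\tau_2=2-2\cos\phi_1$. The maximum degree is three, so $3\le\tau_N\le6$ and $\chi=\Theta(N^2)$. Since $\phi_1\le\pi/3$, we have $\tau_2\ge9\phi_1^2/\pi^2$, and hence $\phi_1^2\le7/\chi$.

All the iterations considered below are affine near the equilibrium. If an iteration has time constant $T$, sufficiently small admissible perturbations stay in the affine region. Every eigenvalue $z$ on an invariant subspace of admissible perturbations then satisfies $|z|^2\le\exp(-1/T)$. We will also use $1-r\ge\exp(-2r)$ for $0\le r\le1/2$.

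*2) Proof of (a).* Take $\theta^t=-2\cdot\mathbf 1+\vartheta^th_l$ for $t=0,1$, with small $\vartheta^0,\vartheta^1$. All responses equal their optimal values, so this pair is admissible. Recursion (6) becomes
$$\vartheta^{t+2}=p_1(\tau)\vartheta^{t+1}-p_2(\tau)\vartheta^t,\qquad\tau=2-2\cos\phi_l.$$
The product of its characteristic roots is $p_2(\tau)$. Thus the even trigonometric polynomial $p(\phi)=p_2(2-2\cos\phi)$ satisfies $|p(\phi_l)|\le\exp(-1/T)<1$ for all $l$.

Bernstein's inequality states that $\|p'\|_\infty\le d\|p\|_\infty$ for a trigonometric polynomial of degree at most $d$. Each point of $[0,\pi]$ is within $2\phi_1$ of some $\phi_l$, and $2d\phi_1\le1/2$ because $n\ge7d$. Hence $\|p\|_\infty\le1+\frac12\|p\|_\infty$, which gives $\|p\|_\infty\le2$ and $\|p''\|_\infty\le2d^2$. Since $p(0)=1$ and $p'(0)=0$,
$$\exp(-1/T)\ge p_2(\tau_2)=p(\phi_1)\ge1-d^2\phi_1^2\ge\exp(-14d^2/\chi).\tag{21}$$
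This proves (a).

*3) Proof of (c) and of a first bound for (b).* By Moreau's identity, (4b) reads
$$\mu_i^{t+1}=\mu_i^t+cx_i^t-c\,\mathrm{proj}_{X_i}(x_i^t+\mu_i^t/c).$$
At the equilibrium, $(x_i^*,\mu_i^*)=(2,0)$ for marginal generators and $(1,1)$ for the others. Near it, the update is therefore $\mu_i^{t+1}=0$ for the former and $\mu_i^{t+1}=\mu_i^t+c(x_i^t-1)$ for the latter.

Consider the perturbations $\theta-\theta^*=\vartheta h_1$, $\mu-\mu^*=\varsigma h_1$ and $y=\upsilon Kh_1/\omega$. Each local step multiplies $\vartheta+\varsigma$ by $1-c$. With $k$ local steps and $c_k=c(1-c)^{k-1}$, this subspace is invariant and
$$\begin{aligned}\vartheta^{t+1}&=(1-\omega^2)\vartheta^t-\omega\upsilon^t-c_k(\vartheta^t+\varsigma^t),\\\varsigma^{t+1}&=\varsigma^t-\beta_k(\vartheta^t+\varsigma^t),\\\upsilon^{t+1}&=\upsilon^t+\omega\vartheta^{t+1}.\end{aligned}$$
In the variable $w=z-1$, its characteristic polynomial is
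$$(w+\beta_k)(w^2+2\omega^2w+\omega^2)+c_kw^2=w^3+a_2w^2+a_1w+a_0,$$
where $a_2=\beta_k+c_k+2\omega^2$ and $a_1=\omega^2(1+2\beta_k)$.

Let $-\alpha$ be the largest real part of a root. If a time constant exists, then $\alpha>0$. After replacing $w$ by $w-\alpha$, all roots have non-positive real part, so all coefficients are non-negative. This gives $a_2\ge3\alpha$ and $a_1\ge2a_2\alpha-3\alpha^2\ge a_2\alpha$. Hence some eigenvalue has $\mathrm{Re}\,z\ge1-a_1/a_2$.

In case (c), $a_1/a_2\le3\omega^2/\beta_k\le3/(2\beta_k\chi)\le1/2$. Thus $|z|^2\ge\exp(-6/(\beta_k\chi))$, which proves (c).

For $k=1$ we have $\beta_1=c_1=c=\beta$ and $a_1/a_2\le\omega^2/(c+\omega^2)$. Thus $|z|^2\ge(1+\omega^2/c)^{-2}\ge\exp(-2\omega^2/c)$, and
$$T\ge\frac\beta{2\omega^2}.\tag{22}$$

*4) Completion of (b).* We claim that $T\ge\kappa/(16\beta)$. If $\omega^2\le8c^2/\kappa$, this follows from (22). Otherwise put $\alpha_0=2c/\kappa$. Since $\kappa>3$, we have $\alpha_0<c\le1/4$. For $w\in[-\alpha_0,0)$, define the symmetric matrix
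$$\Theta(w)=wI+(2+1/w)S+c\,\mathrm{diag}(\varrho_i(w)),$$
where $\varrho_i(w)=1$ for marginal generators and $\varrho_i(w)=w/(w+c)<0$ for the others.

A null vector $h$ of $\Theta(w)$ gives an eigenvector of the linearized DDPG iteration with eigenvalue $1+w$. Its components are $\theta-\theta^*=h$, $\mu_i-\mu_i^*=(\varrho_i(w)-1)h_i$ and $y=(1+1/w)Kh$.

Every vector $h$ satisfies $\sum_{i\text{ marginal}}h_i^2\le2\|h\|^2/\kappa+2\|\Pi h\|^2$. Since $1/\alpha_0-2\ge1/(2\alpha_0)$ and $\omega^2>4c\alpha_0$,
$$h^\top\Theta(-\alpha_0)h\le\Big(\frac{2c}\kappa-\alpha_0\Big)\|h\|^2+\Big(2c-\frac{\omega^2}{2\alpha_0}\Big)\|\Pi h\|^2\le0.$$
On the other hand, $\mathbf 1^\top\Theta(w)\mathbf 1\to cm>0$ as $w\uparrow0$. By continuity, the largest eigenvalue of $\Theta(w)$ vanishes for some $w\in[-\alpha_0,0)$. It follows that $\exp(-1/T)\ge(1-\alpha_0)^2\ge\exp(-4\alpha_0)$, so $T\ge\kappa/(8\beta)$.

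This proves the claim. Together with (22), it gives $\kappa/\beta+\beta/\omega^2\le18T$. ∎
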